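# A Threshold-Preserving Quasi-Polynomial Reduction from Recovery to Testing in Pairwise-Uniform Hypergraph Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the computational cost of recovering communities in hypergraph stochastic block models that are *pairwise uniform*: the labels of two nodes do not affect the expected number of hyperedges containing both. These models include noisy XOR, and they are excluded from the achievability theorem of Zhang and Tan.

We show that any test distinguishing such a model from a hypergraph without communities can be turned into a recovery algorithm that uses only $1+\eta$ times as many hyperedges. Here $\eta>0$ is any constant, and the running time grows by a quasi-polynomial factor. The model parameters are fixed. The number of hyperedges may range from $\Omega(n)$ to $n^{r/2-\Omega(1)}$, where $r\ge3$ is the order of the lowest informative marginal.

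In general, the algorithm returns a quasi-polynomial list containing a labeling with constant correlation to the truth. With two communities, or under a generic irreducibility condition, it achieves exact recovery above the generalized Chernoff–Hellinger threshold. For these models with positive hyperedge probabilities, the quasi-polynomial-time threshold for exact recovery at logarithmic degree is therefore the larger of that threshold and the testing threshold. In the same range of densities, above $n\log n$, we also obtain a search-to-decision reduction with loss $1+\eta$ for sparse noisy parity and for Goldreich's generator. Earlier reductions for these problems lose a polynomial factor in the number of samples.

## I. Introduction

Exact recovery in the stochastic block model has a sharp threshold at logarithmic degree, and efficient algorithms attain it [2]–[4]. For the $d$-uniform hypergraph stochastic block model ($d$-HSBM), the threshold was found for two symmetric communities in [5]. Zhang and Tan [1] treated general parameters by means of a generalized Chernoff–Hellinger (GCH) divergence, and Dumitriu and Wang [6] studied non-uniform hypergraphs.

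The algorithm of [1] needs the communities to have distinct *second-order degree profiles*. Its authors ask what happens otherwise. They also compare their problem with testing for the existence of communities [10] and with planted satisfiability [8].

These questions are connected. The exceptional example in [1] is a form of noisy 3-XOR, which is widely believed to be hard at this density [7]. Lower bounds for restricted classes of algorithms support the same belief for other models with uninformative pairwise marginals [8], [9]. Proving such hardness unconditionally is out of reach. One can still ask whether finding the communities is any harder than noticing that they exist.

Earlier work leaves this question open in the regime of [1].

1. Relations between testing and weak recovery are known without a bound on running time [11].
2. Recovery algorithms can be turned into tests by cross-validation [12], [13]. We need the opposite direction.
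3. Cryptographic search-to-decision reductions do go in that direction [15]–[18], but they multiply the number of hyperedges by a power of $n$. For 3-XOR, a loss of $n^{1/2+\Omega(1)}$ already reaches densities at which recovery is easy. Preserving a sharp threshold requires a loss arbitrarily close to $1$.

### A. Main Contributions

All results concern fixed parameters. Unless stated otherwise, the model is pairwise uniform of order $r$ and has between $\Omega(n)$ and $n^{r/2-\Omega(1)}$ hyperedges.

1. We give a reduction from recovery to testing with density loss $1+\eta$ and quasi-polynomial overhead (Theorem 1). It uses the test as a black box, tolerates a polynomially small advantage, and permits hard constraints. It outputs a list containing a labeling with constant correlation to the truth. With two communities it outputs one such labeling, even at bounded average degree (Corollary 2).

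2. For irreducible models, we obtain exact recovery down to the GCH threshold (Theorem 2). Every two-community model is irreducible, as is almost every pairwise-uniform $d$-HSBM. When the hyperedge probabilities are positive, this expresses the quasi-polynomial-time recovery threshold through the testing threshold (Corollary 1).

3. The main technical result is an amplification step (Proposition 1). It turns correlation $e^{-1/\varepsilon}$ into correlation of order $\varepsilon^6$ while increasing the density by a factor $1+O(\varepsilon)$, provided the initial correlation exceeds our bound for low-degree polynomials. The step differentiates the given algorithm along a small connected hypergraph. It controls the noise in this derivative by simulating each node of that hypergraph with many nodes from one community.

### B. Organization

Section II defines the model, and Section III states the results. Section IV describes the reduction, which is analyzed in Section V. Section VI proves the exact recovery theorem and the corollaries. Section VII lists open problems. The appendices contain the deferred proofs.

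## II. Preliminaries and Problem Statement

### A. Notation

Write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive constants that may change between occurrences, and $n$ is always sufficiently large. *Quasi-polynomial* means $\exp((\log n)^{O(1)})$.

We identify a function $B$ on $\{0,1\}^{\mathcal E}$ with its multilinear extension. Thus, for $\mu\in[0,1]^{\mathcal E}$, the value $B(\mu)$ is the mean of $B$ on independent Bernoulli inputs with means $\mu$. For $K\subseteq\mathcal E$, let $\partial_K$ be the mixed partial derivative in the coordinates of $K$. If the variables $X_e$ are independent with means $\mu_e$, Taylor expansion at $\mu$ gives

$$
\mathbb E\,B(X)^2=\sum_{K\subseteq\mathcal E}(\partial_KB(\mu))^2\prod_{e\in K}\operatorname{Var}X_e. \tag{1}
$$

### B. The hypergraph block model

Fix $d\ge3$, a positive prior $p$ on $[k]$, a finite set $\mathcal Y$ of marks, and a kernel $Q:[k]^d\times\mathcal Y\to[0,\infty)$. Let $\bar Q(y)$ be the mean of $Q(\cdot\,;y)$ under $p^{\otimes d}$. We assume that every $\bar Q(y)$ is positive and that the functions $h_y=Q(\cdot\,;y)-\bar Q(y)$ are not all zero.

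Let $\mathcal E$ be the set of marked hyperedges $e=(v_1,\dots,v_d;y)$ with distinct $v_i\in[n]$. Write $Q(z,e)=Q(z_{v_1},\dots,z_{v_d};y)$, and let $V(K)$ be the set of nodes used by $K\subseteq\mathcal E$.

In the model $\mathsf M(n,\rho)$, the labels are $z\sim p^{\otimes n}$. Given $z$, the indicators $G_e$ are independent with means $\lambda_z(e)=\rho Q(z,e)$. In the *null model*, they are independent with means $\lambda_0(e)=\rho\bar Q(y)$. We call $\rho$ the *intensity* and $m=\rho n^d$ the *density*. Put

$$
\delta_z(K)=\prod_{e\in K}(\lambda_z(e)-\lambda_0(e)),\qquad
\sigma_z(K)=\prod_{e\in K}\lambda_z(e)(1-\lambda_z(e)).
$$

A function of independent $p$-distributed labels has *order at least $s$* if its conditional mean given any $s-1$ of them is zero. The *order* $r$ of the model is the largest $s\le d$ such that every $h_y$ has order at least $s$. This corresponds to the distribution complexity of [8] and the marginal order of [9]. The model is *pairwise uniform* if $r\ge3$.

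Our standing assumption is that, for a fixed $\kappa>0$,

$$
r\ge3,\qquad m(n)\text{ is nondecreasing},\qquad m=\Omega(n),\qquad m=O(n^{r/2-\kappa}). \tag{2}
$$

Deleting hyperedges at random lowers the intensity. We also split a sample by assigning its hyperedges at random to a bounded number of parts. Given $z$, the parts are within total variation distance $O(m^2/n^d)=O(n^{-2\kappa})$ of independent samples, because the error at each coordinate is $O(\rho^2)$. The same estimate justifies the identifications below.

**Example 1.** In the $d$-HSBM of [1], an unordered $d$-set with community assignment $\mathbf T$ appears with probability $Q_{\mathbf T}\log n/n^{d-1}$. Ordering each hyperedge at random gives our model with one mark, $Q=Q_{\mathbf T}/d!$ and $m=n\log n$. Up to positive column weights, the second-order degree profiles are the rows of the symmetric matrix $\mathbb E[Q\mid a_1,a_2]$. Hence the model is pairwise uniform exactly when all these profiles agree. For $k=2$, this is the exceptional set $\Xi$ of [1].

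**Example 2.** Take $k=2$ and $\sum_yQ(a;y)=1$. A hyperedge is then a random Boolean constraint with output $y$. This covers noisy XOR, planted satisfiability, and Goldreich's local functions [14], for which $Q(a;y)=\mathbb 1\{y=\psi(a)\}$ for a predicate $\psi$. By Poisson approximation, drawing exactly $m$ independent constraints is equivalent up to a factor $1+o(1)$ in $m$.

### C. Objective

Algorithms are randomized and know $p$, $Q$ and the function $m$.

**Definition 1 (Testing).** The *advantage* of a test is its acceptance probability under $\mathsf M(n,\rho)$ minus its acceptance probability under the null model.

**Definition 2 (Recovery).** The *gain* of a labeling $\hat z$ is

$$
\operatorname{gain}(\hat z)=\frac1n\sum_{u=1}^n\left(\frac{\mathbb 1\{\hat z_u=z_u\}}{p_{z_u}}-1\right).
$$

An algorithm achieves *weak recovery* if, with probability $1-o(1)$, its output has gain at least a positive constant after a permutation of the label names. It achieves *exact recovery* if, with probability $1-o(1)$, its output equals $z$ after such a permutation.

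A labeling chosen independently of $z$ has constant positive gain with probability only $e^{-\Omega(n)}$.

## III. Main Results and Discussions

### A. Separation between communities

Let $Q_a(i,b,y)$ be the value of $Q(\cdot\,;y)$ on the tuple obtained by inserting $a$ into position $i$ of $b\in[k]^{d-1}$. With $b\sim p^{\otimes(d-1)}$, the GCH divergence is

$$
D_+(a,a')=\sup_{0<t<1}\sum_{i,y}\mathbb E_b\big[(1-t)Q_a+tQ_{a'}-Q_a^{1-t}Q_{a'}^t\big].
$$

Put $D_*=\min_{a\ne a'}D_+(a,a')$. It is positive exactly when the functions $Q_a$ are distinct.

In Example 1 this is the divergence of [1]. For positive $Q_{\mathbf T}$, Theorems 1 and 2 of [1] state that exact recovery is impossible if $D_*<1$, and is possible in polynomial time if $D_*>1$ and the second-order degree profiles are distinct.

The next condition ensures that weak information about the labels spreads to all communities. Let $U\subseteq\mathbb R^k$ be a subspace containing the constants. Call two labels *$U$-equivalent* if they have the same values of

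$$
\mathbb E_b\Big[Q_a(i,b,y)\prod_{j=1}^{d-1}g_j(b_j)\Big]\qquad\text{for all } i,\ y\text{ and }g_1,\dots,g_{d-1}\in U. \tag{3}
$$

Let $U^+$ be the space of functions that are constant on the equivalence classes.

**Definition 3.** The model is *irreducible* if $U^+\subseteq U$ implies that $U$ is either the space of constants or all of $\mathbb R^k$.

Every model with $k=2$ is irreducible. For each $k,d,p$, so is Lebesgue-almost every pairwise-uniform $d$-HSBM (Appendix C).

### B. Main results and discussions

**Theorem 1 (From testing to recovery).** *Assume (2). Suppose a test with nondecreasing running time $T(n)$ has advantage $\Omega(n^{-\kappa/3})$ at density $m$. Then, for every $\eta>0$, there are a constant $\theta>0$ and an algorithm with running time $T(n)\exp((\log n)^{O(1)})$ with the following property. At density $(1+\eta)m$, it outputs quasi-polynomially many labelings, and with probability $1-o(1)$ one of them has gain at least $\theta$.*

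**Theorem 2 (Exact recovery).** *Under the hypotheses of Theorem 1, suppose also that the model is irreducible and*

$$
\liminf_{n\to\infty}\frac{(1+\eta)\,m\,D_*}{n\log n}>1.
$$

*Then exact recovery is achievable at density $(1+\eta)m$ in time $T(n)\exp((\log n)^{O(1)})$.*

Consider a $d$-HSBM with hyperedge probabilities $cQ_{\mathbf T}\log n/n^{d-1}$. Let $c_{\rm test}$ be the infimum of those $c$ for which a quasi-polynomial-time test has advantage bounded away from zero. Define $c_{\rm rec}$ in the same way for exact recovery. Either value may be infinite.

**Corollary 1.** *Suppose $d\ge3$, all $Q_{\mathbf T}$ are positive, and $D_*>0$. If $k=2$, or if the model is pairwise uniform and irreducible, then*

$$
c_{\rm rec}=\max\{c_{\rm test},\,1/D_*\}.
$$

**Corollary 2.** *Let $k=2$ and assume (2). A test as in Theorem 1 yields weak recovery at density $(1+\eta)m$, within the same time bound. Conversely, weak recovery at density $m$ yields a test with advantage $1-o(1)$ at density $(1+\eta)m$, with polynomial overhead.*

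We make three remarks on these results.

1. The contrapositive is a pseudorandomness statement. Under the conditions of Theorem 2, if exact recovery at density $(1+\eta)m$ has no quasi-polynomial-time algorithm, then no quasi-polynomial-time test has advantage $\Omega(n^{-\kappa/3})$ at density $m$.

2. The time $T$ is arbitrary, so the results remain informative if these models are hard. For $T=\exp(n^\beta)$, the overhead is $T^{o(1)}$. The reduction then preserves the leading constants in both the density and the logarithm of the running time.

3. The range (2) contains all the density exponents from $1$ up to the conjectured computational threshold. In Example 2 with a uniform prior, $O(n^{r/2}\log n)$ constraints suffice for polynomial-time recovery [8].

### C. Comparisons with search-to-decision reductions

Theorem 2 applies to Example 2 whenever (2) holds and $m/(n\log n)\to\infty$. It recovers the assignment up to complementation. The table compares reductions that start from a test with $m$ constraints and constant advantage. The earlier bounds follow the account in [18].

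| Work | Predicates | Constraints used | Other cost |
|---|---|---|---|
| Applebaum [15] | Sensitive | $O(m^3)$ | Polynomial time |
| Bogdanov, Sabin, Vasudevan [16] | Noisy XOR | $O(m^{1+2/d})$ | Success probability $\exp(-\tilde O(m^{6/d}))$ |
| Bogdanov, Rosen, Tan [17] | Noisy XOR, sensitive | $O(nm)$ | The predicate changes |
| Tan, Vasudevan [18] | All | $\tilde O(n^2m)$ | Polynomial time |
| This paper | All of order $r\ge3$ | $(1+\eta)m$ | Quasi-polynomial time |

Our reduction calls the test on slightly fewer than $n$ nodes. Sample-preserving reductions are known for dense noisy linear equations; see [19] and the references there.

## IV. The Two-Stage Reduction

Stage 1 converts the test into a very weak predictor. Stage 2 improves that predictor in $O(\log^*n)$ rounds, where $\log^*$ is the iterated logarithm.

The intermediate predictors may see the labels of a set $S=[q]$ of *seeds*. The final algorithm needs none. A *predictor* is a randomized algorithm with input $(G,z_S)$ and output in $[-1,1]$. It may use $O(\log n)$ bits of advice, which the reduction will guess. We denote its mean output by $A(G)$, suppressing $z_S$, and write $\|A\|=(\mathbb EA^2)^{1/2}$ under the planted model.

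A *target of order $s$* is a function $\varphi(z)$ with $|\varphi|\le1$ that depends on at most $d$ labels outside $S$ and has order at least $s\ge1$. The predictor has *correlation $\gamma$* with $\varphi$ if

$$
\mathbb E[A\varphi]\ge\gamma\|A\|\qquad\text{and}\qquad\|A\|\ge n^{-d}.
$$

### A. From a test to a predictor (Stage 1)

This step is a continuous version of the hybrid argument [26].

**Lemma 1.** *The test in Theorem 1 gives a predictor without seeds that has correlation $n^{-r/4}\log n$ with a target of order $r$.*

*Proof.* Let $f(G)$ be the acceptance probability and $\alpha$ the advantage. Define

$$
A_e(G)=\int_0^1\partial_ef\big(tG+(1-t)\lambda_0\big)\,dt.
$$

This is the expected difference of two runs of the test, one with $e$ present and one with $e$ absent. By multilinearity,

$$
\sum_e\mathbb E[A_e\,\delta_z(e)]=\mathbb Ef(\lambda_z)-f(\lambda_0)=\alpha.
$$

For $\mu=tG+(1-t)\lambda_0$, concavity gives $\mu_e(1-\mu_e)\ge c(1-t)\rho$. Hence (1) gives $\rho\sum_e(\partial_ef(\mu))^2\le C/(1-t)$. Integrating the square root shows that $\rho\sum_eA_e^2\le C$. By Cauchy–Schwarz,

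$$
\rho\sum_e\big(\|A_e\|+m^{-1/2}\big)\le C\sqrt m.
$$

Thus some $e$ satisfies

$$
\mathbb E[A_e\,\delta_z(e)/\rho]\ge c\alpha m^{-1/2}\big(\|A_e\|+m^{-1/2}\big).
$$

Use $e$ as advice, and take a constant multiple of $\delta_z(e)/\rho$ as the target. We have $\alpha m^{-1/2}\ge cn^{-r/4+\kappa/6}$ and $\|A_e\|\ge c\alpha/m\ge n^{-d}$. ∎

### B. Amplifying the correlation (Stage 2)

**Proposition 1.** *Let $0<\varepsilon<1$ and $\gamma=e^{-1/\varepsilon}\ge n^{-s/4}\log n$. Suppose a predictor for $\mathsf M(n,\rho_0)$, at a density in the range (2), has correlation $\gamma$ with a target of order $s$. Suppose it uses time $T$ and $q\le(\log n)^{O(1)}$ seeds.*

*Then, for some $n'$ between $n$ and $(1+\varepsilon)^2n+3$, there is an algorithm for $\mathsf M(n',(1+\varepsilon)^3\rho_0)$ that uses no seeds, runs in time $Tk^{2q}\exp(\log^Cn)$, and outputs at most $k^q\exp(\log^Cn)$ labelings. With probability at least $1-\varepsilon^6/\log n$, one of them has gain at least $c\varepsilon^6$. The constants $c,C$ do not depend on $\varepsilon$, $q$ or $T$.*

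We now describe the construction. Set

$$
\rho=(1+\varepsilon)\rho_0,\qquad D=\lceil C_0\varepsilon^{-2}\rceil,\qquad M=\lceil C_0D/\varepsilon\rceil,
$$

where $C_0$ is a large constant. Since $1/\varepsilon=O(\log n)$, both $D$ and $M$ are polylogarithmic. Until the proposition is proved, $\lambda_z$, $\lambda_0$, $\delta_z$ and $\sigma_z$ refer to intensity $\rho$. All norms except $\|A\|$ are taken at that intensity.

**Smoothing and subtraction.** Define $F(G)=A(G/(1+\varepsilon))$, the mean prediction after random deletion of hyperedges. We subtract from $F$ its best low-degree approximation. Smoothing an arbitrary algorithm and comparing it with its low-degree part is an idea used by Nagda and Raghavendra [20] for planted clique.

Put $w(K)=\mathbb E[\sigma_z(K)\mid z_S]$. Call a set of $t\ge10d/\kappa$ hyperedges *dense* if it uses at most $(d-r/2+\kappa/2)t$ nodes outside $S$. Call $K$ *admissible* if $|K|\le D$, $w(K)>0$, and $K$ has no dense subset. An *admissible polynomial* is a function

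$$
P(G)=\sum_{K\text{ admissible}}c_K\prod_{e\in K}(G_e-\lambda_0(e)),
$$

whose coefficients may depend on $z_S$. We compute such a $P$ with $\|F-P\|^2$ within $n^{-4d}$ of the minimum, and set $R=F-P$.

**Probes.** A *probe* $(V,H)$ is a connected hypergraph with $V\subseteq[n]$, $H\subseteq\mathcal E$ and $|H|\le D$. A single node without hyperedges counts as a probe.

Add $\lceil\varepsilon n\rceil$ *outer* nodes with independent labels drawn from $p$. Let $G'$ be a second sample on all the nodes, of intensity $\varepsilon\rho$, independent of $G$ given the labels. Give each $v\in V$ a group of $M$ *slots*, and fill all slots with distinct outer nodes. This defines a vector $X\in\mathbb R^{\mathcal E}$ as follows.

- If $e$ misses $V$, put $X_e=G_e$.
- If $e$ meets $V$ in $t\ge1$ nodes, put $X_e=(\varepsilon M^t)^{-1}\sum_{e'}G'_{e'}$. The sum is over the $M^t$ hyperedges obtained by replacing each of these nodes with the occupant of one of its slots.

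> **Algorithm 1: One trial**
>
> **Input:** the samples $G,G'$ and the seed labels $z_S$.
>
> 1. Guess the predictor's advice and compute $P$.
> 2. Guess a probe $(V,H)$, labels $a\ne b$, and a threshold $\tau$ from a grid of size $n^{O(D)}$.
> 3. Guess one slot to leave open, and guess occupants for all other slots.
> 4. For each outer node $u$, put $u$ in the open slot and estimate $\partial_HR(X)$. Label $u$ by $a$ if the estimate exceeds $\tau$, and by $b$ otherwise. Also use $b$ if two occupants coincide or $X\notin[0,1]^{\mathcal E}$.
> 5. Give every node of $[n]$ the label $1$.

All guesses are uniform. On $[0,1]^{\mathcal E}$, the derivative $\partial_HF$ is an alternating sum of at most $2^D$ expectations. So $n^{O(D)}$ calls to the predictor evaluate it to any prescribed accuracy $n^{-O(D)}$, with error probability $o(1)$.

The analysis runs as follows. Low-degree polynomials cannot explain the correlation of $A$, so the Taylor coefficients of $R$ at $\lambda_z$ must depend on $z$. For some probe, this dependence is visible in the labels of $V$ alone. When each group of slots is filled from one community, averaging over the group makes the dependence larger than the sampling noise. Changing occupants one at a time then reveals information about a single node.

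## V. Theoretical Guarantees of the Reduction (Theorem 1)

We first record the facts about admissible polynomials that we need. Part (a) is in the spirit of the almost orthonormal bases of [21].

**Lemma 2.** *Condition on any value of $z_S$. The following hold uniformly over admissible $P$, where $c_K=0$ for inadmissible $K$.*

*(a) We have*

$$
\mathbb E\sum_K\sigma_z(K)\big(\partial_KP(\lambda_z)-c_K\big)^2=o(1)\sum_Kw(K)c_K^2.
$$

*In particular, $\mathbb EP^2=(1+o(1))\sum_Kw(K)c_K^2$. Also, $w(K)\ge(c\rho)^{|K|}$ for admissible $K$.*

*(b) Every target $\varphi$ of order $s$ satisfies $|\mathbb E[P\varphi]|\le Cn^{-s/4}(\mathbb EP^2)^{1/2}$.*

*(c) Suppose $|B|\le1$ on $\{0,1\}^{\mathcal E}$. The sets $K$ of size at most $D$ that have a dense subset contribute at most $n^{-4d}$ to $\mathbb E\sum_K\sigma_z(K)(\partial_KB(\lambda_z))^2$.*

*Proof.* See Appendix A. ∎

Part (a) also shows how to compute $P$. After division by $\sqrt{w(K)}$, the $n^{O(D)}$ admissible monomials are bounded by $n^{O(D)}$, and their Gram matrix has spectrum in $[1/2,2]$. We estimate this matrix and the inner products with $F$ by simulating the model, and then solve the linear system. In time $Tk^qn^{O(D)}$, this reaches the required accuracy for every $z_S$ with probability at least $1/2$. Fix such a $P$. Then $|R|\le n^{O(D)}$ on $[0,1]^{\mathcal E}$.

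### A. The residual depends on the labels

Write

$$
T_K(z)=\partial_KR(\lambda_z),\qquad W_K=\mathbb E[\sigma_z(K)T_K(z)^2].
$$

By (1), $\|R\|^2=\sum_KW_K$. When $w(K)>0$, put $\bar T_K=\mathbb E[\sigma_z(K)T_K\mid z_S]/w(K)$.

**Lemma 3.** *We have $\|R\|\ge\gamma\|A\|/2\ge n^{-3d/2}$, and*

$$
\mathcal V:=\mathbb E\sum_{K\text{ admissible}}\sigma_z(K)(T_K-\bar T_K)^2\ge\tfrac12\|R\|^2.
$$

*Proof.* Smoothing preserves conditional means given $z$, and $\|F\|\le\|A\|$. Near-optimality of $P$ gives $\|P\|\le3\|A\|$. By Lemma 2(b),

$$
\|R\|\ge\mathbb E[R\varphi]\ge(\gamma-Cn^{-s/4})\|A\|\ge\gamma\|A\|/2.
$$

Passing from $A$ to $F$ multiplies a derivative of order $j$ by $(1+\varepsilon)^{-j}$. It multiplies each coordinate variance by at most $1+\varepsilon$. Since $P$ has degree at most $D$, and $\log(1+\varepsilon)\ge\varepsilon/2$, a large enough $C_0$ gives

$$
d\sum_{|K|>D}e^{\varepsilon|K|/4}W_K\le d\,e^{-\varepsilon D/4}\|A\|^2\le10^{-4}\|R\|^2. \tag{4}
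$$

If $K$ has a dense subset, then $\partial_KP=0$. So (4) and Lemma 2(c), applied to $F$, show that inadmissible sets contribute at most $\|R\|^2/100$ to $\|R\|^2$.

Let $P'$ be the admissible polynomial with coefficients $\bar T_K$. Jensen's inequality gives $\mathbb E\sum_Kw(K)\bar T_K^2\le\|R\|^2$. By Lemma 2(a) and the triangle inequality,

$$
\|R-P'\|\le\big(\mathcal V+\|R\|^2/100\big)^{1/2}+o(\|R\|).
$$

On the other hand, $P+P'$ is admissible, so $\|R-P'\|^2\ge\|R\|^2-n^{-4d}$. The two bounds prove the claim. ∎

### B. Some probe has more signal than noise

Fix a probe and $x\in[k]^V$. Let $z^x$ be $z$ with the labels on $V$ replaced by $x$. Suppose the slots of each $v\in V$ have distinct occupants of label $x_v$. Then the coordinates $X_e$ are independent with means $\lambda_{z^x}(e)$, and

$$
\operatorname{Var}X_e\le\frac{2}{\varepsilon M}\,\sigma_{z^x}(e)\qquad\text{whenever }e\text{ meets }V. \tag{5}
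$$

Let $\mathsf m(x)$ and $\mathsf v(x)$ be the mean and variance of $\partial_HR(X)$ over $G'$, with $z$ and $G$ fixed.

**Lemma 4.** *There are a probe and $x,x'\in[k]^V$ such that, with probability at least $n^{-CD}$ over $(z,G)$,*

$$
(\mathsf m(x)-\mathsf m(x'))^2\ge100\big(\mathsf v(x)+\mathsf v(x')\big)+n^{-CD}. \tag{6}
$$

*Proof.* For a probe with $w(H)>0$, let $\pi$ be the distribution on $[k]^V$ given by

$$
\pi(x)=\mathbb P(z_V=x\mid z_S)\,\sigma_x(H)/w(H).
$$

Define the total signal and total noise by

$$
\mathcal S=\sum_{(V,H)}\mathbb E\big[w(H)\operatorname{Var}_{x\sim\pi}\mathsf m(x)\big],\qquad
\mathcal N=\sum_{(V,H)}\mathbb E\big[w(H)\,\mathbb E_{x\sim\pi}\mathsf v(x)\big].
$$

*Signal.* The quantity $\mathsf m(x)$ depends on $G$ only through hyperedges that miss $V$, and their law does not depend on $x$. Applying (1) to differences $\mathsf m(x)-\mathsf m(x')$ gives

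$$
\mathbb E_G\operatorname{Var}_{x\sim\pi}\mathsf m(x)=\sum_{K':\,V(K')\cap V=\emptyset}\sigma_z(K')\operatorname{Var}_{x\sim\pi}T_{H\cup K'}(z^x). \tag{7}
$$

Now fix $z_S$ and an admissible $K$, and reweight the law of $z$ by $\sigma_z(K)/w(K)$. The labels on different connected components of $([n],K)$, including isolated nodes, remain independent. Each component is a probe, and its labels have the corresponding law $\pi$.

By the Efron–Stein inequality [25], the variance of $T_K$ is at most the sum, over components, of its expected variance in that component with the others fixed. Multiply by $w(K)$, sum over admissible $K$, and average over $z_S$. The term for $K$ and its component $(V,H)$ is exactly the term of $\mathcal S$ with $K'=K\setminus H$ in (7). Therefore

$$
\mathcal S\ge\mathcal V\ge\tfrac12\|R\|^2.
$$

*Noise.* Apply (1) to $\partial_HR(X)$ and subtract the second moment of $\mathsf m(x)$. Only terms with a hyperedge meeting $V$ remain. For $H\subseteq K$, let $B$ be the set of hyperedges of $K\setminus H$ that meet $V$. By (5),

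$$
\mathcal N\le\sum_KW_K\sum_{(V,H):\,H\subseteq K,\ B\ne\emptyset}\Big(\frac2{\varepsilon M}\Big)^{|B|}.
$$

Given $K$ and a nonempty $B$, there are at most $d$ such probes. Indeed, $(V,H)$ must be a component of $([n],K\setminus B)$ that meets a fixed hyperedge of $B$. Hence

$$
\mathcal N\le d\sum_KW_K\Big[\Big(1+\frac2{\varepsilon M}\Big)^{|K|}-1\Big].
$$

For $|K|\le D$, the bracket is at most $e^{2/C_0}-1$. For $|K|>D$, it is at most $e^{\varepsilon|K|/4}$, and (4) applies. Thus $\mathcal N\le\|R\|^2/1000$ when $C_0$ is large.

*Choice of the probe.* Put $Z=(\mathsf m(x)-\mathsf m(x'))^2-100(\mathsf v(x)+\mathsf v(x'))$. We have shown that

$$
\sum_{(V,H),x,x'}\mathbb E\big[w(H)\pi(x)\pi(x')Z\big]=2\mathcal S-200\mathcal N\ge\tfrac45n^{-3d}.
$$

There are $n^{O(D)}$ terms, the weights lie in $[0,1]$, and $Z\le n^{O(D)}$. So for one term, $Z\ge n^{-CD}$ with probability at least $n^{-CD}$. ∎

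### C. From a probe to a labeling

**Lemma 5.** *Algorithm 1 outputs a labeling of gain at least $c\varepsilon^6$ with probability at least $\exp(-\log^Cn)$.*

*Proof.* Take the probe and the patterns $x,x'$ from Lemma 4. Condition on the labels and on $G$. Assume that (6) holds and that every community count, both in $[n]$ and among the outer nodes, is within $n^{2/3}$ of its mean. By Hoeffding's inequality, this has probability at least $n^{-CD}/2$.

Interchanging $x$ and $x'$ if necessary, let $\Gamma=\mathsf m(x)-\mathsf m(x')>0$. Take the grid fine enough that some $\tau$ is within $\Gamma/20$ of the midpoint of the two means, and evaluate derivatives to accuracy $\Gamma/20$.

Fill each slot independently with a uniform outer node of its prescribed label. Occupants coincide with probability $o(1)$. The event $X_e>1$ requires two of the hyperedges summed in $X_e$ to be present. The probability that this occurs for some $e$ is $O(M^{2d}\rho^2n^d)=o(1)$.

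By Chebyshev's inequality, the probabilities of deviating from the mean by $\Gamma/3$ under $x$ and under $x'$ sum to at most $0.09$. So the comparison in Step 4 is positive with probability at least $1/2$ larger under $x$ than under $x'$.

There are $J=M|V|=O(\varepsilon^{-5})$ slots. Change their prescribed labels from $x$ to $x'$ one at a time. Some change, from $a$ to $b$ say, lowers the probability by at least $1/(2J)$. Leave this slot open. By averaging, we can fix the other occupants so that the same inequality holds.

With these choices, let $f_a$ and $f_b$ be the expected fractions of outer nodes in communities $a$ and $b$ that receive label $a$. Then $f_a-f_b\ge1/(2J)$, and the expected gain is

$$
\frac{\lceil\varepsilon n\rceil}{n+\lceil\varepsilon n\rceil}(f_a-f_b)+O(n^{-1/3})\ge c\varepsilon^6.
$$

Since the gain is bounded, it is at least half this lower bound with probability $\Omega(\varepsilon^6)$. Finally, the algorithm guesses all these choices with probability $n^{-O(D+J)}$. ∎

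### D. The overall success probability

Independent repetition would require too many samples. The next lemma shows that a small surplus of nodes and hyperedges can replace it.

**Lemma 6.** *Suppose an algorithm on $n_1$ nodes, given two conditionally independent samples and $q$ seed labels, has gain at least $\theta$ with probability at least $e^{-\ell}$. Suppose that $\ell$, $1/\theta$ and $1/\varepsilon$ are polylogarithmic.*

*Then, on $\lceil(1+\varepsilon)n_1\rceil$ nodes with both intensities multiplied by $1+\varepsilon$, one can produce a list without seeds, using $k^q\exp((\log n_1)^{O(1)})$ runs. With probability at least $1-\theta/\log n_1$, it contains a labeling of gain at least $\theta/3$.*

*Proof.* See Appendix B. ∎

*Proof of Proposition 1.* Split the input into samples of intensities $(1+\varepsilon)\rho$ and $(1+\varepsilon)\varepsilon\rho$. These sum to $(1+\varepsilon)^3\rho_0$. Apply Lemma 6 to Algorithm 1, using Lemma 5 and $n_1=n+\lceil\varepsilon n\rceil$. Splitting adds only $O(n^{-2\kappa})$ to the final failure probability. ∎

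### E. Iterating the amplification

*Proof of Theorem 1.* We first turn the list $\mathcal L$ of Proposition 1 into a new predictor. Permute the nodes uniformly before computing the list. A new set of $q'$ seeds is then a uniform subset, independent of the permuted instance and its list.

For $q'=\lceil C\varepsilon^{-12}\log(n|\mathcal L|)\rceil$, Hoeffding's inequality shows that these seeds estimate every gain to within a small constant times $\varepsilon^6$, with probability $1-1/n$. Choose the labeling $\hat z$ with the best estimate. Since gains are at least $-1$, its expected gain is $\Omega(\varepsilon^6)$. Now

$$
\operatorname{gain}(\hat z)=\frac1n\sum_{u,a}\frac{\mathbb 1\{\hat z_u=a\}\,(\mathbb 1\{z_u=a\}-p_a)}{p_a},
$$

and the seeds contribute only $O(q'/n)$. So, for some nonseed $u$ and some $a$, the output $\mathbb 1\{\hat z_u=a\}$ has correlation $c_1\varepsilon^6$ with the order-one target $\mathbb 1\{z_u=a\}-p_a$. The pair $(u,a)$ is the new advice. We take $c_1$ no larger than the constant $c$ of Proposition 1.

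Fix a small constant $\varepsilon_*$, and start from Lemma 1 on $n_0=\lfloor e^{-5\varepsilon_*}n\rfloor$ nodes. Define

$$
e^{-1/\varepsilon_0}=n_0^{-r/4}\log n_0,\qquad e^{-1/\varepsilon_{i+1}}=c_1\varepsilon_i^6.
$$

Apply Proposition 1 in round $i$ for as long as $\varepsilon_i\le\varepsilon_*$. Its lower bound on the correlation holds by definition in round $0$. In later rounds it holds because the correlation is at least inverse polylogarithmic.

We have $1/\varepsilon_{i+1}=6\log(1/\varepsilon_i)+O(1)$. So there are $O(\log^*n)$ rounds, the $\varepsilon_i$ at least double each time, and their sum over the executed rounds is at most $2\varepsilon_*$. With probability $1-o(1)$, the last list contains a labeling of gain at least $e^{-1/\varepsilon_*}$.

The seed counts satisfy $q_{i+1}\le C\varepsilon_i^{-12}(q_i+\log^Cn)$. Here $1/\varepsilon_0=O(\log n)$, while $1/\varepsilon_i=O(\log\log n)$ for $i\ge1$. Thus all $q_i$ are bounded by one fixed power of $\log n$, and the total running time is $T(n)\exp((\log n)^{O(1)})$.

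The last round uses at most $(e^{4\varepsilon_*}+o(1))n_0\le n$ nodes. Because $m$ is nondecreasing, its intensity is at most

$$
e^{6\varepsilon_*}\frac{m(n_0)}{n_0^d}\le\big(e^{(5d+6)\varepsilon_*}+o(1)\big)\frac{m(n)}{n^d}.
$$

Choose $\varepsilon_*$ so that this factor is below $1+\eta$. Give the unused nodes the label $1$. This reduces the gain by at most a constant factor and an additive $o(1)$. ∎

## VI. Proofs of Exact Recovery (Theorem 2) and the Corollaries

### A. Almost exact recovery

Under the hypotheses of Theorem 2, $m/n\to\infty$ and $D_*>0$. We first show how to label all but $o(n)$ nodes correctly at density $(1+\eta/2)m$, up to a label permutation preserving $Q$.

Run Theorem 1 on a sample of density $(1+\eta/4)m$, and reserve $k$ further samples of density $\Theta(m)$. Let $\mathcal L_0$ consist of $[n]$ and all label classes of labelings in the list.

Condition on a successful list and on labels with community proportions $p+o(1)$. It suffices to argue along subsequences. Say that a sequence of sets *represents* $g\in\mathbb R^k$ if the fraction of community $a$ that it contains tends to $g(a)$ for every $a$. A labeling of constant positive gain has a class that, along a subsequence, represents a nonconstant $g$. Put $U_0=\operatorname{span}\{1,g\}$.

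Suppose $U_j$ is spanned by functions represented in $\mathcal L_j$. Choose a position $i$, a mark $y$, and $d-1$ members of $\mathcal L_j$. For each node $u$, count the hyperedges of a fresh sample that have mark $y$, have $u$ in position $i$, and have their other nodes in the chosen sets.

Divide this count by $n^{d-1}$ times the sample's intensity. For representing sets, its mean converges to (3) with $a=z_u$, and its variance is $O(n/m)=o(1)$. Hence superlevel sets of these counts separate any two inequivalent communities, with $o(n)$ errors.

Form $\mathcal L_{j+1}$ by adding to $\mathcal L_j$ all intersections of at most $k$ such superlevel sets or their complements. The list remains quasi-polynomial, and it represents a spanning set of $U_{j+1}=U_j+U_j^+$.

By irreducibility, the dimension increases until $U_j=\mathbb R^k$. Since $D_*>0$, one more step gives a representative of the indicator of every community. Combining $k$-tuples of sets therefore produces a list of labelings, one of which has $o(n)$ errors.

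To select from this list, use the full sample, of intensity $\rho$, and maximize

$$
\operatorname{sc}(x)=\sum_e\big[2G_eQ(x,e)-\rho Q(x,e)^2\big].
$$

Its conditional mean is

$$
\mathbb E[\operatorname{sc}(x)\mid z]=\rho\sum_e\big[Q(z,e)^2-(Q(z,e)-Q(x,e))^2\big]. \tag{8}
$$

Since $m/n\to\infty$, Bernstein's inequality shows that all $k^n$ scores are within $o(m)$ of their means with high probability. So the selected labeling $\hat z$ satisfies

$$
\sum_e(Q(z,e)-Q(\hat z,e))^2=o(n^d).
$$

Let $\nu$ be any limit of the empirical law of $(z_u,\hat z_u)$. Then $Q(a_1,\dots,a_d;y)=Q(b_1,\dots,b_d;y)$ whenever every $(a_i,b_i)$ lies in the support of $\nu$. If both $(a,b)$ and $(a',b)$ lie in the support, it follows that $Q_a=Q_{a'}$, and so $a=a'$. All $k$ true labels occur. The support is therefore the graph of a permutation preserving $Q$, as claimed.

### B. Local refinement

We finish with the likelihood refinement of [1], [4]. The first stage has used almost all the density, so we withhold nodes instead of hyperedges, as in [3].

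Partition $[n]$ into a constant number of blocks of size $\beta n+O(1)$, where $\beta\le1/3$ and $(1-\beta)^d(1+\eta)>1+\eta/2$. For each block, apply Section VI-A to the hypergraph induced on its complement. Align the label names by majority vote on the overlaps. Given $z$, each estimate $\hat z$ is independent of the hyperedges meeting its block. In the analysis we may undo its $Q$-preserving permutation.

For $u$ in the block, let $\hat z^b$ extend $\hat z$ by giving $u$ the label $b$. Choose the $b$ that maximizes

$$
\sum_e\big[G_e\log(Q(\hat z^b,e)+\xi)-\rho Q(\hat z^b,e)\big].
$$

Here $\xi>0$ is a small constant and $\rho=(1+\eta)m/n^d$. The sum runs over hyperedges that contain $u$ and no other node of its block.

Let $z_u=a$ and $0<t<1$. By Chernoff's bound, the probability that $b$ scores at least as well as $a$ is at most

$$
\exp\left(\rho\sum_e\left\{Q(z,e)\left[\Big(\frac{Q(\hat z^b,e)+\xi}{Q(\hat z^a,e)+\xi}\Big)^t-1\right]-t\big[Q(\hat z^b,e)-Q(\hat z^a,e)\big]\right\}\right).
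$$

The summands are bounded, and replacing $\hat z$ by $z$ changes only $o(n^{d-1})$ of them. Given $\zeta>0$, choose $t$ nearly optimal and then $\xi$ small. The exponent is then at most

$$
-\rho n^{d-1}\big((1-\beta)^{d-1}D_+(a,b)-\zeta\big).
$$

For small $\beta$ and $\zeta$, the error probability is $n^{-1-\Omega(1)}$. A union bound over the nodes proves Theorem 2. ∎

### C. The corollaries

*Proof of Corollary 1.* The converse in [1] gives $c_{\rm rec}\ge1/D_*$.

An exact recovery algorithm also gives a test at the same density. Let $\operatorname{sc}_0$ be the score with $\bar Q$ in place of $Q(x,e)$. In the planted model, (8) gives $\operatorname{sc}(z)-\operatorname{sc}_0=\Omega(m)$ with high probability. In the null model, the same concentration bound gives $\operatorname{sc}(x)-\operatorname{sc}_0\le o(m)$ for all $x$. We compare the scores for all label permutations of the algorithm's output. Hence $c_{\rm rec}\ge c_{\rm test}$.

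Now let $c>\max\{c_{\rm test},1/D_*\}$. There is a test at some $c_0<c$. In the pairwise-uniform case, apply Theorem 2 with $1+\eta=c/c_0$. If $k=2$ and the model is not pairwise uniform, apply Theorem 2 of [1]. ∎

*Proof of Corollary 2.* Let $\chi(a)=\mathbb 1\{a=1\}-p_1$, and expand

$$
h_y(a)=\sum_{\emptyset\ne I\subseteq[d]}c_{I,y}\prod_{i\in I}\chi(a_i).
$$

Fix $I,y$ with $c_{I,y}\ne0$. For a labeling $\hat z$, let $x$ be the vector $(\mathbb 1\{\hat z_u=1\})_u$ with its average subtracted. Then $n^{-1}\sum_ux_u\chi(z_u)=p_1p_2\operatorname{gain}(\hat z)+o(1)$.

On a withheld sample $G'$ of density $m'=\eta m/2$, compute

$$
\frac1{m'}\sum_{e=(v_1,\dots,v_d;y)}G'_e\prod_{i\in I}x_{v_i}.
$$

Its mean is $c_{I,y}(p_1p_2\operatorname{gain}(\hat z))^{|I|}+o(1)$ in the planted model and $o(1)$ in the null model. By Bernstein's inequality, its deviation is $o(1)$ uniformly over any quasi-polynomial list chosen without $G'$.

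Maximize its absolute value over the list of Theorem 1, run at density $(1+\eta/2)m$. The selected gain is bounded away from zero in absolute value, and exchanging the two label names reverses its sign up to $o(1)$. For the converse, compare the absolute value of the same statistic with a small constant. ∎

## VII. Conclusion, Discussions, and Future Directions

For irreducible pairwise-uniform models in the range (2), exact recovery above the GCH threshold reduces to testing. The reduction costs a factor $1+\eta$ in density and a quasi-polynomial factor in time. For two communities, Corollary 1 shows that the quasi-polynomial-time version of the case left open in [1] is entirely a question about testing. We have not proved that either problem is hard.

Three questions remain.

1. Can the overhead be made polynomial while keeping the loss $1+\eta$? Computing the approximation $P$ and guessing the slot occupants both take quasi-polynomial time here.
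2. What replaces Theorem 2 for reducible models, or when only some communities share a second-order degree profile? A single test against the null model may not capture all the difficulty there.
3. Does the reduction extend to kernels that depend on $n$, such as parity with vanishing noise?

## Appendix A: Proof of Lemma 2

All expectations in this appendix are conditional on $z_S$. We need two estimates.

### Overlaps

Let $z,z'$ have fixed common labels on at most $\sqrt n$ nodes and independent $p$-distributed labels elsewhere. For a bounded function $h$ of $t\le d$ labels with order at least $s$, put

$$
U_h=n^{-t}\sum_{v_1,\dots,v_t\text{ distinct}}h(z_{v_1},\dots,z_{v_t})\,h(z'_{v_1},\dots,z'_{v_t}).
$$

We claim that, for $j\ge1$,

$$
(\mathbb E|U_h|^j)^{1/j}\le Cj^{d/2}n^{-s/2}. \tag{9}
$$

Expand $h$ in products of constant and centered functions of one label. Then $n^tU_h$ is a bounded linear combination of sums of the form $\sum\prod_if_i(z_{v_i},z'_{v_i})$. In each of them, at least $s$ of the $f_i$ have mean zero on independent labels.

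By inclusion–exclusion over partitions of $[t]$, each such sum is a combination of products

$$
\prod_{\text{blocks }I}\ \sum_v\prod_{i\in I}f_i(z_v,z'_v).
$$

A singleton block with a centered factor has $L^{jd}$ norm at most $C\sqrt{jn}$, by Hoeffding's inequality. Every other block is at most $Cn$ in absolute value. Thus a block $I$ with $b$ centered factors has norm at most $C\sqrt j\,n^{|I|-b/2}$. Hölder's inequality proves (9).

Define $\Lambda=\rho^{-1}\sum_e\delta_z(e)\delta_{z'}(e)=m\sum_yU_{h_y}$. By (2) and (9),

$$
(\mathbb E|\Lambda|^{2D})^{1/(2D)}\le\omega,\qquad\text{where }\omega=n^{-\kappa}(\log n)^{O(1)}. \tag{10}
$$

### Weights

For admissible $K$ and $K'\subseteq K$, we claim that

$$
w(K)\ge(c\rho)^{|K'|}\,w(K\setminus K'). \tag{11}
$$

We use a peeling argument of the kind familiar from pairwise independent constraints [22]. Assume $K'\ne\emptyset$. Since $D\rho=o(1)$, we may replace $w(K)$ by $\hat w(K)=\mathbb E\prod_{e\in K}\lambda_z(e)$.

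Start with $L=K\setminus K'$. While some $e\in L$ has fewer than $r$ nodes in $S\cup V(K')\cup V(L\setminus\{e\})$, delete it. Averaging over its other labels gives the constant $\lambda_0(e)$, because the model has order $r$. So deletion preserves the ratio $\hat w(L\cup K')/\hat w(L)$.

Suppose $t$ hyperedges remain. Outside $S\cup V(K')$, at most $(d-r)t$ of their nodes have degree one in $L$. Counting incidences gives

$$
|V(L)\setminus S|\le(d-r/2)t+d|K'|.
$$

Since $L$ is not dense, $t\le C|K'|$.

The numerator $\hat w(L\cup K')$ is positive, so some assignment of its at most $d(t+|K'|)$ labels makes every factor positive. That assignment alone contributes at least $(c\rho)^{t+|K'|}$. The denominator is at most $(C\rho)^t$. This proves (11). Taking $K'=K$ gives $w(K)\ge(c\rho)^{|K|}$.

### Part (a)

We have $\partial_KP(\lambda_z)-c_K=\sum_{i=1}^DX_{K,i}$, where

$$
X_{K,i}=\sum_{|K'|=i,\ K'\cap K=\emptyset}c_{K\cup K'}\,\delta_z(K').
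$$

Condition further on the labels of $V(K)$, and let $z'$ be a conditionally independent copy of $z$. Consider the matrix with entries $\rho^{-i}\mathbb E[\delta_z(K')\delta_z(K'')]$. Expanding $\mathbb E\Lambda^{2i}$ gives a sum of squares that includes the square of every entry. So its Frobenius norm is at most $\omega^i$, by (10). Hence

$$
\mathbb E[X_{K,i}^2\mid z_{V(K)}]\le(\omega\rho)^i\sum_{K'}c_{K\cup K'}^2.
$$

Multiply by $\sigma_z(K)$, average, and use (11). Each admissible set has at most $D^i$ subsets of size $i$, so

$$
\mathbb E\sum_K\sigma_z(K)X_{K,i}^2\le(CD\omega)^i\sum_Kw(K)c_K^2.
$$

Since $D\omega=o(1)$, summing the square roots over $i\ge1$ proves the first claim. The formula for $\mathbb EP^2$ follows from (1).

### Part (b)

Let $z'$ be an independent copy of $z$ given $z_S$. For $0\le j\le D$,

$$
\sum_{|K|=j}\rho^{-j}\big(\mathbb E[\varphi\,\delta_z(K)]\big)^2\le\mathbb E[\varphi(z)\varphi(z')\Lambda^j].
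$$

The nodes outside $S$ are exchangeable, and $\Lambda$ is symmetric in them. We may therefore replace $\varphi(z)\varphi(z')$ by its average over all placements of the target outside $S$. By (9), applied to $[n]\setminus S$, this average has $L^2$ norm at most $Cn^{-s/2}$. So the right side is at most $Cn^{-s/2}\omega^j$.

Finally, $\mathbb E[P\varphi]=\sum_Kc_K\mathbb E[\varphi\,\delta_z(K)]$. Cauchy–Schwarz and part (a) give

$$
(\mathbb E[P\varphi])^2\le\Big(\sum_Kw(K)c_K^2\Big)\,Cn^{-s/2}\sum_{j=0}^D(C\omega)^j\le Cn^{-s/2}\,\mathbb EP^2.
$$

### Part (c)

Fix a set $L$ of $t\le D$ hyperedges. By (1), the total contribution of all $K\supseteq L$ is

$$
\mathbb E[\sigma_z(L)(\partial_LB(G))^2]\le(C\rho)^t4^t.
$$

The number of dense sets of size $t$ is at most

$$
n^{(d-r/2+\kappa/2)t}\big(|\mathcal Y|(dt+q)^d\big)^t.
$$

By (2), the product of these bounds is at most $(n^{-\kappa/2}(\log n)^{O(1)})^t$. Its sum over $t\ge10d/\kappa$ is at most $n^{-4d}$. ∎

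## Appendix B: Proof of Lemma 6

We first prove an inequality for random deletion and insertion. It is related to reverse hypercontractivity [24], and its proof follows Marton's coordinatewise coupling method [23].

**Lemma 7.** *Let $N\ge2$ and $0<\varepsilon\le1$. Let $X,X'\in\{0,1\}^N$ each have independent coordinates, with means $a_i$ and $(1+\varepsilon)a_i\le1/2$ respectively. Let $\mathsf K$ be the channel that keeps each $1$ with probability $1/(1+\varepsilon)$ and changes each $0$ to $1$ with probability $1/N$. For every event $\mathcal G$ with $\mathbb P(X\in\mathcal G)>0$,*

$$
\mathbb E\log\frac1{\mathsf K(X',\mathcal G)}\le\frac{C\log N}{\varepsilon}\log\frac1{\mathbb P(X\in\mathcal G)}+2.
$$

*Proof.* Let $\nu$ be the law of $X$ conditioned on $\mathcal G$. We construct $Y\sim\nu$ from $X'$, one coordinate at a time. At coordinate $i$, put $a=a_i$ and $a'=(1+\varepsilon)a$. Let $b$ be the $\nu$-probability of a $1$ given the earlier coordinates of $Y$.

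- If $b\le a'$, keep a $1$ of $X'$ with probability $b/a'$, and never change a $0$.
- If $b>a'$, always keep a $1$, and change a $0$ with probability $(b-a')/(1-a')$.

When $a=0$, we have $b=0$ and set $Y_i=0$. In all cases $Y_i$ has conditional mean $b$, so $Y\sim\nu$.

Let $\Delta_i$ be the relative entropy of this transition with respect to that of $\mathsf K$, averaged over $X'_i$. We use the standard bounds for binary relative entropy,

$$
\frac{(b-a)^2}{2\max(a,b)}\le\operatorname{kl}(b\|a)\le\frac{(b-a)^2}{a(1-a)}.
$$

If $a=0$, then $\Delta_i\le2/N$. Otherwise, in the first case,

$$
\Delta_i\le\frac{4(b-a)^2}{\varepsilon a'}+\frac2N\le\frac8\varepsilon\operatorname{kl}(b\|a)+\frac2N.
$$

In the second case,

$$
\Delta_i\le\varepsilon a'+(b-a')\log N+\frac2N\le(b-a)(2+\log N)+\frac2N,
$$

while $\operatorname{kl}(b\|a)\ge\varepsilon(b-a)/4$.

By the chain rule, $\sum_i\mathbb E\operatorname{kl}(b\|a)=\log(1/\mathbb P(X\in\mathcal G))$. Also, $\sum_i\mathbb E\Delta_i$ is the expected relative entropy of the law of $Y$ given $X'$ with respect to $\mathsf K(X',\cdot)$. That law is supported on $\mathcal G$, so its relative entropy is at least $\log(1/\mathsf K(X',\mathcal G))$. ∎

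*Proof of Lemma 6.* Call $x\in[k]^{n_1}$ *good* if the algorithm succeeds with probability at least $e^{-\ell}/2$ given the labels $x$, and every community count is within $\sqrt{n_1(\ell+\log n_1)}$ of its mean. Good labelings have total probability at least $e^{-\ell}/4$.

For good $x$, let $\mathcal G_x$ be the set of sample pairs on which the success probability is at least $e^{-\ell}/4$. Given $x$, this set also has probability at least $e^{-\ell}/4$.

*Choosing the nodes.* Put $n'=\lceil(1+\varepsilon)n_1\rceil$. With probability $1-n_1^{-\omega(1)}$, all community counts of $z\in[k]^{n'}$ are within $\sqrt{n'}\log n'$ of their means. Fix such a $z$. For a uniform injection $\iota:[n_1]\to[n']$,

$$
\frac{\mathbb P(z\circ\iota=x)}{p^{\otimes n_1}(x)}
=\frac{\operatorname{Mult}_{n'-n_1,p}(\#z-\#x)}{\operatorname{Mult}_{n',p}(\#z)},
$$

where $\#$ denotes the vector of counts and $\operatorname{Mult}$ is the multinomial mass function.

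The denominator is at most one. For good $x$, the counts in the numerator deviate from their means by at most $\sqrt{n_1}(\log n_1)^{O(1)}$. Since $n'-n_1\ge\varepsilon n_1$, the method of types bounds the numerator below by $\exp(-(\log n_1)^{O(1)})$.

So, with probability $1-1/n_1$, quasi-polynomially many independent injections include one for which $x=z\circ\iota$ is good. Given $z$, the first such injection is independent of the samples.

*Choosing the hyperedges.* Apply Lemma 7 to the pair of samples induced by that injection. By Markov's inequality, except with probability $\theta/(2\log n_1)$, the channel $\mathsf K$ lands in $\mathcal G_x$ with probability at least $\exp(-(\log n_1)^{O(1)})$.

For every injection, we repeatedly apply $\mathsf K$, guess the $q$ seed labels, and run the algorithm. After $k^q\exp((\log n_1)^{O(1)})$ repetitions, some run has gain at least $\theta$ on its $n_1$ nodes, except with additional probability $1/n_1$.

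Extend every output by giving the other nodes the label $1$. For the good injection, these nodes contribute $O(n_1^{-1/3})$ to the gain. The extended labeling therefore has gain at least $\theta/3$. ∎

## Appendix C: Irreducibility Is Generic

Consider symmetric kernels with one mark. Up to nonnegativity, the pairwise-uniform ones form a linear space. This space contains $\phi^{\otimes d}$ for every centered function $\phi$ on $[k]$.

Suppose that $U$ is a proper subspace, larger than the constants, with $U^+\subseteq U$. Then some two distinct labels $a,a'$ are $U$-equivalent.

If all labels are equivalent, choose a nonzero centered $g\in U$. The function $a\mapsto\mathbb E[Q(a,b)\prod_jg(b_j)]$ is then constant. Thus $g$ is a singular point of the degree-$d$ form that $Q$ induces on centered functions. Every such form arises from a member of our linear space, and the singular forms lie in a proper algebraic subset.

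Otherwise, $U$ contains the centered indicator $g\ne0$ of an equivalence class, and

$$
\mathbb E\Big[(Q(a,b)-Q(a',b))\prod_jg(b_j)\Big]=0.
$$

There are finitely many linear conditions of this form. Each is nontrivial, because it fails for $\phi^{\otimes d}$ when $\phi(a)\ne\phi(a')$ and $\mathbb E[\phi g]\ne0$. Hence the reducible kernels have measure zero. ∎
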